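\documentclass[11pt]{article}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{cite}

\title{\bf A Counting Proof of the Generalized Singleton Bound for $b$-Symbol Metric Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\begin{abstract}
The generalized Singleton bound of H. Chen states that a $(bt, L)$ list-decodable $b$-symbol metric code of length $n=\frac{t(q^m-1)}{q-1}$ over ${\bf F}_q$ has at most $Lq^{n-mt}$ codewords, where $t$ is even and $b \leq \frac{q^m-1}{q-1}$. Its proof rests on a covering code assembled from Hamming codes. We prove the bound by one sphere-packing count, with no auxiliary code, no linear algebra and no formula for the volume of a ball. The proof works for every alphabet size $q \geq 2$, every $t \geq 1$, every $n \geq \frac{t(q^m-1)}{q-1}$ and every $b \leq n$. A similar count shows that an MDS symbol-pair code, linear or not, with minimum pair-distance $D \geq 6$ has length at most $D+q^3+q^2+q-5$. This sharpens the length bound that Chen deduced from his theorem.
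\end{abstract}

\section{Introduction}

Let ${\bf A}$ be an alphabet of $q \geq 2$ symbols, for example the finite field ${\bf F}_q$. A code of length $n$ is a subset ${\bf C} \subset {\bf A}^n$. Two words ${\bf x}, {\bf y} \in {\bf A}^n$ are at Hamming distance $d_H({\bf x}, {\bf y})=|\{i: x_i \neq y_i\}|$, and $B_H({\bf x}, r)$ denotes the ball of radius $r$ around ${\bf x}$ for this distance. By the Singleton bound, a code with minimum Hamming distance $D$ has at most $q^{n-D+1}$ codewords, see \cite{HP}.\\

Cassuto and Blaum \cite{CB11} studied storage channels which read overlapping pairs of symbols, and Yaakobi, Bruck and Siegel \cite{YBS16} passed from pairs to $b$ consecutive symbols. For $1 \leq b \leq n$ consider the $n$ {\em windows} $W_i=\{i, i+1, \ldots, i+b-1\}$, $1 \leq i \leq n$, with positions read modulo $n$. The $b$-symbol distance is $$d_b({\bf x}, {\bf y})=|\{i: x_j \neq y_j \mbox{ for some } j \in W_i\}|.$$ It is a metric, being the Hamming distance between the two sequences of window contents. The case $b=1$ is the Hamming metric and the case $b=2$ is the pair metric. We write $B_b({\bf x}, r)=\{{\bf y}: d_b({\bf x}, {\bf y}) \leq r\}$. A code with minimum $b$-symbol distance $D$ has at most $q^{n-D+b}$ codewords \cite{CJKWY13,DZG18}, and it is called MDS if it has exactly this many.\\

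For a positive integer $L$, a code ${\bf C}$ is $(d, L)$ list-decodable in the $b$-symbol metric if $|{\bf C} \cap B_b({\bf y}, d)| \leq L$ for all ${\bf y} \in {\bf A}^n$. For $b=1$ a Singleton type bound on such codes is due to Shangguan and Tamo \cite{ST20}. For the $b$-symbol metric, Chen \cite[Theorem 4.1]{Chen22} proved the following generalized Singleton bound. Let $q$ be a prime power, $m$ a positive integer, $t$ an even positive integer, $n=\frac{t(q^m-1)}{q-1}$ and $b \leq \frac{q^m-1}{q-1}$. If ${\bf C} \subset {\bf F}_q^n$ is $(d, L)$ list-decodable with $d=bt$, then
\begin{equation}\label{GSB}
|{\bf C}| \leq L \cdot q^{n-\frac{md}{b}}=L \cdot q^{n-mt}.
\end{equation}
He deduced that an MDS symbol-pair code over ${\bf F}_q$ with minimum pair-distance $D>17$ has length at most $\frac{(D-1)(q^5-1)}{4(q-1)}$, see \cite[Corollary 4.2]{Chen22}.\\

The proof of (\ref{GSB}) in \cite{Chen22} follows the covering code method of \cite{Chen21}. It starts from the $q$-ary Hamming code of redundancy $m$, whose covering radius is one. It then forms the direct sum ${\bf C}_1$ of $t$ copies, which has dimension $n-mt$, and shows through coset weights that the $b$-symbol covering radius of ${\bf C}_1$ is at most $bt$. Finally it covers ${\bf C}$ by the balls around the codewords of ${\bf C}_1$, to get $|{\bf C}| \leq L|{\bf C}_1|$.\\

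The other standard tool is Hamming's sphere-packing argument \cite{Hamming}, whose version for lists is also classical, see \cite{Elias}. It was carried over to the pair metric and the $b$-symbol metric, together with formulas for the volumes of balls, in \cite{CB11,SF18}. For list decoding in the pair metric we refer to \cite{LXY}. The work closest to ours is that of Chen, Qu, Li, Lyu and Xu \cite{CQLLX}. They point out, in the Hamming metric, that covering code bounds are weaker than the sphere-packing bound. However they regard the latter as impractical for obtaining explicit bounds with large parameters, and they prove the analogue of (\ref{GSB}) for $b=L=1$ (their bound V) with the same direct sum of Hamming codes. We know of no earlier proof of (\ref{GSB}) that avoids this code.\\

In Section 2 we show that the covering code is unnecessary. The sphere-packing count, applied to a product set inside the ball, gives (\ref{GSB}) at once. The counting principle is not new. Our contribution is the observation that, with this choice of set, it is the entire proof. The conditions that $q$ is a prime power, that $t$ is even and that $b \leq \frac{q^m-1}{q-1}$ play no part. In Section 3 a similar count improves the length bound for MDS symbol-pair codes. The results of \cite{Chen22} on covering radii and perfect codes are independent of (\ref{GSB}) and are not treated here. Cited results are used only for comparisons and examples, never in a proof.

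\section{The generalized Singleton bound by counting}

From now on ${\bf A}$ is any alphabet of size $q \geq 2$, and $1 \leq b \leq n$. The second assertion of the following theorem contains (\ref{GSB}).\\

{\bf Theorem 2.1.} {\em Let $t$ and $N$ be positive integers with $tN \leq n$, and let ${\bf C} \subset {\bf A}^n$ be $(bt, L)$ list-decodable in the $b$-symbol metric. Then $$|{\bf C}| \cdot (1+N(q-1))^t \leq L \cdot q^n.$$ In particular, if $m$ is a positive integer and $n \geq \frac{t(q^m-1)}{q-1}$, then $|{\bf C}| \leq L \cdot q^{n-mt}$.}\\

{\bf Proof.} Fix $t$ disjoint blocks of $N$ positions. Say that a codeword {\em reaches} a word ${\bf y}$ if it can be turned into ${\bf y}$ by changing at most one symbol in each block and none elsewhere. Each codeword reaches exactly $(1+N(q-1))^t$ words. A changed symbol lies in only $b$ windows, so all codewords reaching ${\bf y}$ belong to $B_b({\bf y}, bt)$, and there are at most $L$ of them. Summing over the $q^n$ words ${\bf y}$ gives the inequality. For $N=\frac{q^m-1}{q-1}$ we have $1+N(q-1)=q^m$. \hfill $\Box$\\

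The two proofs are related as follows. Over ${\bf F}_q$, with $N=\frac{q^m-1}{q-1}$ and $n=tN$, the patterns of changes allowed above are the coset leaders of the code ${\bf C}_1$. The covering proof needs $q^{n-mt}$ translates of this set of patterns to fill the space, and the field and the Hamming codes are there to supply such translates. The proof above sums over all centers, so it needs only the number of patterns. The next example shows that the covering code is not hidden in the count, since the bound holds when no such code exists.\\

Both examples use the fact that $B_b({\bf x}, b)=B_H({\bf x}, 1)$ for $b<n$. Indeed position $j$ lies in the windows $W_{j-b+1}, \ldots, W_j$. For $b<n$ distinct positions give distinct sets of $b$ windows, so two changes affect more than $b$ windows.\\

{\bf Example 1.} Take $q=6$, $m=2$, $t=1$, $n=7$ and $b \leq 6$. By Theorem 2.1 a $(b, L)$ list-decodable code has at most $L \cdot 6^5$ codewords. To get this from a covering code, one would have to cover the $6^7$ words by $6^5$ balls of $36$ words each. The centers would form a perfect single-error-correcting code of length $7$ over six symbols. No such code exists, see \cite{GP64}.\\

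{\bf Example 2.} Take $t=1$, a prime power $q$, $n=\frac{q^m-1}{q-1}>b$ and $L \leq q^m$. Every ball $B_b({\bf y}, b)$ contains exactly one word from each coset of the Hamming code of length $n$. A union of $L$ cosets is therefore $(b, L)$ list-decodable and has $L \cdot q^{n-m}$ codewords. Thus Theorem 2.1 is sharp for these parameters.\\

The case $L=1$ gives a bound in terms of the minimum distance. For $b=2$ and $m=5$ it contains \cite[Corollary 4.1]{Chen22}.\\

{\bf Corollary 2.1.} {\em Let $t$ and $m$ be positive integers and $n \geq \frac{t(q^m-1)}{q-1}$. A code ${\bf C} \subset {\bf A}^n$ with minimum $b$-symbol distance at least $2bt+1$ satisfies $|{\bf C}| \leq q^{n-mt}$.}\\

{\bf Proof.} By the triangle inequality ${\bf C}$ is $(bt, 1)$ list-decodable, so Theorem 2.1 applies. \hfill $\Box$\\

The next result is not needed for (\ref{GSB}). At the cost of one standard estimate of binomial coefficients, it replaces $N$ by the ratio $n/t$, which need not be an integer. It also shows that (\ref{GSB}) is never attained when $t \geq 2$ and $m \geq 2$.\\

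{\bf Proposition 2.1.} {\em Let $t$ be an integer with $1 \leq t \leq n$, and let ${\bf C} \subset {\bf A}^n$ be $(bt, L)$ list-decodable in the $b$-symbol metric. Then $$|{\bf C}| \leq L \cdot q^n \left(1+\frac{n(q-1)}{t}\right)^{-t},$$ and the inequality is strict if $2 \leq t<n$.}\\

{\bf Proof.} Repeat the count in Theorem 2.1, allowing up to $t$ changes in arbitrary positions. This gives $|{\bf C}| \leq Lq^n/V$, where $V=\sum_{i=0}^t \binom{n}{i}(q-1)^i$. For $0 \leq i \leq t$, $$\binom{n}{i}=\binom{t}{i} \prod_{j=0}^{i-1} \frac{n-j}{t-j} \geq \binom{t}{i} \left(\frac{n}{t}\right)^i,$$ with strict inequality for $i=2$ if $2 \leq t<n$. By the binomial theorem $V \geq (1+n(q-1)/t)^t$, strictly if $2 \leq t<n$. \hfill $\Box$

\section{Lengths of MDS $b$-symbol metric codes}

When the minimum distance is given, the words reached by a codeword need not lie in a small ball. It is enough that two codewords never reach the same word. This is the idea of Delsarte's code-anticode bound \cite{Delsarte}. We use it to adapt the classical bound $n \leq D+q-2$ for MDS codes with minimum Hamming distance $D \geq 3$ (see \cite{HP} for linear codes), which is the case $b=1$ below. Related recursive bounds, also obtained by splitting the positions into two intervals, appear in \cite{CL23,VPS25}.\\

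{\bf Theorem 3.1.} {\em Let ${\bf C} \subset {\bf A}^n$ have at least two codewords and minimum $b$-symbol distance $D \geq 3b$. Put $s=D-3b$. Then $$|{\bf C}| \leq \frac{q^{n-s}}{1+(n-s)(q-1)}.$$ If moreover ${\bf C}$ is MDS, then $$n \leq D-3b+\frac{q^{2b}-1}{q-1}.$$}

{\bf Proof.} Note that $0 \leq s<n$, since $3b \leq D \leq n$. This time say that a codeword reaches ${\bf y}$ if it differs from ${\bf y}$ in at most one of the last $n-s$ positions, with no condition on the first $s$. Each codeword reaches $q^s(1+(n-s)(q-1))$ words. Two codewords reaching the same word differ in at most two of the last $n-s$ positions, and these meet at most $2b$ windows. The first $s$ positions are consecutive, so they meet at most $s+b-1$ windows. The two codewords are thus at distance at most $s+3b-1<D$, and they coincide. Hence $$|{\bf C}| \cdot q^s(1+(n-s)(q-1)) \leq q^n.$$ For an MDS code $|{\bf C}|=q^{n-D+b}=q^{n-s-2b}$, and this inequality becomes $1+(n-s)(q-1) \leq q^{2b}$. \hfill $\Box$\\

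{\bf Corollary 3.1.} {\em An MDS symbol-pair code over an alphabet of size $q$, with minimum pair-distance $D \geq 6$, has length $$n \leq D+q^3+q^2+q-5.$$ For binary codes this reads $n \leq D+9$.}\\

{\bf Proof.} Take $b=2$ in Theorem 3.1. \hfill $\Box$\\

Corollary 3.1 implies \cite[Corollary 4.2]{Chen22}. Indeed with $Q=\frac{q^5-1}{q-1} \geq 31$ and $D \geq 6$, $$\frac{(D-1)Q}{4}=Q+\frac{(D-5)Q}{4}>q^3+q^2+q+D-5.$$ For $q=2$ and $D=18$, the upper bound on the length drops from $131$ to $27$. For length bounds within the special class of repeated-root constacyclic MDS symbol-pair codes we refer to \cite{Zhao26}.

\section{Conclusion}

The generalized Singleton bound (\ref{GSB}) follows from counting the words obtained from a codeword by at most one change in each of $t$ blocks. The only property of the $b$-symbol metric involved is that a position lies in $b$ windows, and the alphabet needs no structure. Leaving an interval of positions free gives the bound $n-D \leq q^3+q^2+q-5$ for MDS symbol-pair codes with $D \geq 6$. We do not know how sharp this last bound is. For which fixed $D \geq 6$ are there MDS symbol-pair codes whose lengths grow like $q^3$?

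\end{document}
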